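# The Exact Action Chunk Length That Prevents Compounding Error in Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy learned from demonstrations can drift from the expert exponentially fast, even when the plant is stable. Action chunking, which executes $\ell$ actions per observation, is known to prevent this when $\ell$ is large enough. We determine how large. Consider smooth plants in which an open loop perturbation is multiplied by at most $C\rho^t$ after $t$ steps. The critical quantity is $\gamma_*=(C+1)\rho^\ell/2$. If $\gamma_*<1$, a chunked policy attains the supervised regression rate with a constant independent of the horizon. If $\gamma_*>1$, the best possible growth factor per chunk is exactly $\gamma_*$. The lower bound covers every policy that reads the last $\ell$ states, including randomized and discontinuous ones. The upper bound adapts an invariant set argument that was developed to verify discontinuous neural network controllers.

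## 1 Introduction

Many learned robot policies predict a block of actions and execute it without feedback [5, 6]. Recent theory explains why this helps. Simchowitz, Pfrommer and Jadbabaie [2] showed that smooth deterministic Markov imitators can suffer exponentially compounding error, even if both the plant and the expert's closed loop are stable. Zhang et al. [3] then showed that sufficiently long chunks remove the problem.

Longer chunks delay feedback, so one wants the shortest length that works. The sufficient length in [3] is $\log \mathrm{poly}(C,L_\pi)/\log(1/\rho)$, where $L_\pi$ is the Lipschitz constant of the policy. To our knowledge, no lower bound in terms of $(C,\rho)$ was known. It was also unknown whether sampling, discontinuities or a window of past observations could substitute for longer chunks.

We answer these questions for smooth systems, using an idea of Wang, Weng and Daniel [1]. They certify a feedback loop without a Lipschitz constant for the policy. They subtract a central linear map from the policy, bound the amplitude of what remains, and close the loop with the absolute sum of the impulse response. We apply this to a policy that projects the state onto mixtures of nearby demonstrations. The central map is $I/2$, and the resulting condition turns out to be sharp.

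**Contributions.**

- We give a chunked policy with error $O\big(n^{-2/k}\sum_{i\le H/\ell}\gamma_*^i\big)$ for large $n$. Here $n$ is the number of demonstrations, $k$ is the dimension of the initial states, and $H$ is the horizon. The policy needs no model and no interaction.
- When $\gamma_*>1$, we prove that no policy reading $\ell$ consecutive states can improve the base $\gamma_*$, even with a bounded number of extra memory bits.
- The critical chunk length is therefore $\log\frac{C+1}{2}\big/\log\frac1\rho$. It does not depend on the Lipschitz constant of the expert.

**Outline.** Section 2 states the problem, and Section 3 analyzes the linear error loop. Section 4 gives the policy and the matching attack. Section 5 evaluates the threshold. Proofs are in Appendix A, and the hard instance is in Appendix B.

**Related works.** The closest results are [2] and [3]. For stable plants, the lower bounds of [2] concern restricted classes of smooth Markov policies. Our hard instance borrows their plan of creating a small regression error and amplifying it through dynamics that the demonstrations never reveal. The upper bound of [3] needs no smoothness and is stated in terms of average error on the expert distribution, so ours does not contain it. Ours gives the sharp length for smooth systems.

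Lazzati et al. [4] compare chunked and delayed policies and obtain compounding bounds of order $(\ell+1)^{H/\ell}$, which do not involve $(C,\rho)$. Other guarantees use stabilizing controllers [7], derivatives of the expert [8], or total variation continuity of the policy [7, 9].

Several of our tools are classical. Centering a sector bound goes back to Zames [10], and mixtures of stored trajectories are used for control in [11]. The numerical radius of an oblique projection [12] motivates the attack. We also use barycentric spanners [13] and a multiscale argument of Peres and Schlag [14].

**Notations.** Vector norms are Euclidean and matrix norms are operator norms. We write $z=(x,u)$ for a state and action, and $(a)_+=\max(a,0)$. The ball of radius $R$ about the origin of $\mathbb R^k$ is $B_R$. For sequences $x^i_t$ and weights $w$, we write $x_t[w]=\sum_i w_ix^i_t$, and likewise $u_t[w]$.

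## 2 Problem Formulation

An instance consists of a plant, an expert and a law for $x_0$:
$$x_{t+1}=f_t(x_t,u_t),\qquad u^*_t=\pi_t(x^*_t),\qquad 0\le t\le H.$$
The law of $x_0$ is supported in a unit ball of a $k$-dimensional affine subspace. The state and action dimensions are arbitrary. Fix $C,L\ge1$ and $\rho,\theta\in(0,1)$, and assume the following.

- **(A1) Stable plant.** For fixed actions, the map $x_t\mapsto x_{t+j}$ is $C\rho^j$-Lipschitz.
- **(A2) Stable expert.** Under the expert, the map $x_t\mapsto x_{t+j}$ is $L\theta^j$-Lipschitz.
- **(A3) Smoothness.** The maps $f_t(x,\cdot)$, $\pi_t$, $Df_t$ and $D\pi_t$ are $L$-Lipschitz.

The exponential incremental stability assumed in [2, 3] implies (A1) and (A2).

The learner knows these constants and sees $n$ independent expert trajectories. Its policy and the expert are then run from the same fresh $x_0$. The error is
$$\mathrm{Err}=\min\Big\{1,\ \max_{t\le H}\|z_t-z_t^*\|\Big\}.$$
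Probabilities are over the data, $x_0$ and the learner's randomness.

A policy has *chunk length* $\ell$ if it chooses $u_t,\dots,u_{t+\ell-1}$ from $(t,x_t)$ at each multiple $t$ of $\ell$. Our lower bound allows more. A policy has *span $\ell$ with $b$ bits* if
$$(u_t,m_{t+1})=F_t(x_{t-\ell+1},\dots,x_t,m_t,\omega),\qquad m_t\in\{0,1\}^b.$$
Here $F_t$ is any measurable map, and $\omega$ is an independent random seed shared across time.

**Remark.** Span $\ell$ includes chunking, delays below $\ell$, averaging of overlapping chunks, and diffusion policies conditioned on $\ell$ states. Adaptive chunk lengths up to $\ell$ need $\lceil\log_2\ell\rceil$ bits.

**Remark.** The benchmark $n^{-2/k}$ is the optimal rate for noiseless regression of a function of $k$ variables with a Lipschitz derivative.

**Goal.** Call $\ell$ *sufficient* for $(C,\rho)$ if the following holds. For all $L,\theta,k$ there is a constant $K'$ such that, for all $H,n,\delta$, some learner with chunk length $\ell$ satisfies
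$$\Pr\big[\mathrm{Err}>K'(n\delta)^{-2/k}\big]\le\delta\quad\text{on every instance.}\tag{1}$$
Determine which $\ell$ are sufficient, and how fast the error must grow otherwise.

## 3 Closed Loop Boundedness

Our policy follows a reference trajectory during each chunk and then picks a new reference. Let $v_t$ be the state minus the reference before this choice, and let $r_t$ be the same difference after it. The analysis reduces to the loop
$$v_{t+1}=A_tr_t+d_t,\qquad r_t=v_t\ \text{ unless }\ell\mid t.\tag{2}$$
In this section we assume that $\|v_0\|\le\bar d$ and $\|d_t\|\le\bar d$. We also assume that $\Phi(t,s)=A_{t-1}\cdots A_s$ satisfies $\|\Phi(t,s)\|\le C\rho^{t-s}$.

### 3.1 Baseline: a norm bound

Choosing the nearest reference cannot increase the distance to the reference. This alone gives a first bound.

**Lemma 1.** *If $\|r_t\|\le\|v_t\|$ for all $t$, then $\|v_{j\ell}\|\le \frac{C\bar d}{1-\rho}\sum_{i=0}^j(C\rho^\ell)^i$.*

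Thus $C\rho^\ell<1$ keeps the loop bounded. This estimate is wasteful, because it pays the whole overshoot $C$ again in every chunk.

### 3.2 Improvement: centering the projection

Suppose the new reference is the projection of the state onto a convex set that contains the old reference. Then
$$\langle r_t,r_t-v_t\rangle\le0,\qquad\text{or equivalently}\qquad\|r_t-\tfrac12v_t\|\le\tfrac12\|v_t\|.\tag{3}$$
Following [1], we move the linear part $v_t/2$ into the plant and keep only an amplitude bound on the rest. Define
$$\gamma_*=\frac{(C+1)\rho^\ell}{2},\qquad G=\sum_{i=0}^{\lfloor H/\ell\rfloor}\gamma_*^i.$$

**Theorem 1.** *If (3) holds at all multiples of $\ell$ up to time $t\le H$, then*
$$\|r_t\|\le \frac{2C^2G\,\bar d}{1-\rho}.$$

The loop gain after centering is $\sum_{i\ge1}C(\rho^\ell/2)^i$, which is below one exactly when $\gamma_*<1$. Since $\gamma_*\le C\rho^\ell$, the baseline condition implies this one. The convex set may depend discontinuously on the state, and the policy below uses that freedom.

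## 4 Algorithms

### 4.1 Algorithm for Theorem 1

A *library at resolution $h$* is a finite family of sequences $z^i_t=(x^i_t,u^i_t)$ such that
$$\|x^i_{t+1}-f_t(z^i_t)\|\le h^2,\qquad\|u^i_t-\pi_t(x^i_t)\|\le h^2,\tag{4}$$
$$\|x^i_s-x^j_s\|\le L\theta^{s-t}\|x^i_t-x^j_t\|\qquad(s\ge t).\tag{5}$$
The demonstrations form a library at every resolution.

Fix $W\ge1$. Weights are *admissible* if $\sum_iw_i=1$ and $\sum_i|w_i|\le W$. An initial state $x_0$ is *covered* if $\|x_0-x_0[w^\circ]\|\le h^2$ for some admissible $w^\circ$ supported on $\{i:\|x^i_0-x_0\|\le h\}$. Put
$$\Gamma=\frac{L^2}{1-\theta},\qquad D_t(i,j)=\max_{t\le s\le H}\theta^{t-s}\|x^i_s-x^j_s\|.$$
The distance $D_t$ can be computed from the library.

**Algorithm 1 (chunking by local projection).** At each multiple $t$ of $\ell$:

1. Find an index $a$ that minimizes $\|x^a_t-x_t\|$.
2. Form the active set $I_t=\{i:D_t(i,a)\le12\Gamma h\}$.
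3. Among admissible $w$ supported on $I_t$, minimize $\|x_t-x_t[w]\|$.
4. Execute $u_s[w]$ for $t\le s<t+\ell$.

Ties are broken by least index and by least Euclidean norm of $w$. Step 3 is a convex quadratic program.

**Theorem 2.** *Let $K=10^4C^2L^5\Gamma^3/(1-\rho)$. If $x_0$ is covered and $KGWh\le1$, then Algorithm 1 satisfies*
$$\max_{t\le H}\|z_t-z^*_t\|\le KGWh^2.$$

The distance $D_t$ contracts over time, so the active sets only grow. The old reference therefore stays feasible, although the policy does not remember it.

**Corollary 1.** *Use the demonstrations as the library, with $W=k+1$ and $h=12(n\delta)^{-1/k}$. If $KGWh\le1$, then with probability at least $1-\delta$,*
$$\mathrm{Err}\le144\,KG\,(k+1)\,(n\delta)^{-2/k}.$$

The library can also consist of rollouts of a learned model, started from an $h^2$-net of initial states, provided they satisfy (4) and (5). Then $W=1$, and the error is at most $KG$ times the model's accuracy, in any dimension.

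### 4.2 Attack Algorithm

The attack is a random instance that makes Theorem 1 tight. Its geometry is planar. For $0<\beta<1$, let
$$\Pi=\frac1{1-\beta^2}\begin{bmatrix}\beta\\1\end{bmatrix}\begin{bmatrix}-\beta&1\end{bmatrix}.$$
Then $\Pi^2=\Pi$ and $\|\Pi\|=(1+\beta^2)/(1-\beta^2)$. Choose $\beta$ so that this norm is $C$.

Suppose a chunk acts on deviations by $\rho^\ell\Pi$, and the demonstrations lie on the first axis. A policy that cannot detect deviation along this axis replaces it by zero. The other coordinate is then multiplied by $\rho^\ell\Pi_{22}=\gamma_*$. Appendix B uses random rotations to hide the first coordinate from every policy.

**Theorem 3.** *Suppose $1<\gamma<\gamma_*$. There is a constant $c_1=c_1(C,\rho,\ell,\gamma)$ with the following property. Let $q\in(0,\frac12]$, $b\ge0$ and $T\ge1$, and suppose*
$$k\ge c_1\big(b+\log\tfrac1q\big),\qquad H\ge T\ell,\qquad n\ge(c_1k)^{k(T+3)}.$$
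*For every learner whose policies have span $\ell$ with $b$ bits, there is an instance with $L=4C$ and $\theta=\rho$ on which*
$$\Pr\Big[\mathrm{Err}\ge\frac{\gamma^T}{c_1k^4}\,n^{-2/k}\Big]\ge\frac{(1-q)^T}8.$$
*The plant and the expert can be taken time invariant, with state dimension $2k+1$.*

Take $T=\lfloor H/\ell\rfloor$ and $q=1/(2T)$. Then the probability is at least $1/16$, and a dimension of order $b+\log(2T)$ suffices. Since $\gamma<\gamma_*$ is arbitrary, the base of the exponential in Corollary 1 cannot be improved. Keeping $q$ fixed gives the threshold in a fixed dimension.

**Corollary 2.** *The length $\ell$ is sufficient if $(C+1)\rho^\ell<2$. It is not sufficient if $(C+1)\rho^\ell>2$, even when policies of span $\ell$ with any fixed number of bits are allowed.*

## 5 Case Study

The table gives the shortest length certified by each condition. The entries are computed from the formulas and are not experiments.

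| $C$ | $\rho$ | Baseline: $C\rho^\ell<1$ | Optimal: $\gamma_*<1$ |
|---|---|---|---|
| 2 | 0.9 | 7 | 4 |
| 5 | 0.9 | 16 | 11 |
| 10 | 0.95 | 45 | 34 |
| 2 | 0.99 | 69 | 41 |

Consider $C=5$ and $\rho=0.9$. Chunks of 11 actions give a horizon-free guarantee, whatever the Lipschitz constant of the expert. With chunks of 8 actions, the optimal worst-case growth is about $1.29$ per chunk. Replanning at every step from the last 8 states does not lower this factor, and neither does sampling the actions.

## 6 Conclusions and Future Works

For smooth stable systems, the number $(C+1)\rho^\ell/2$ decides whether chunking prevents compounding error. When it exceeds one, it is also the optimal growth factor.

Three questions remain.

- At $\gamma_*=1$ our upper bound is linear in $H/\ell$, and we do not know whether this growth is necessary.
- We do not determine the threshold for plants that are only Lipschitz.
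- Our time invariant instance uses a clock coordinate that starts far from equilibrium. We claim no lower bound for time invariant systems confined to a fixed bounded set.

## Appendix A: proofs

### Proofs of Lemma 1 and Theorem 1

Put $E=C\bar d/(1-\rho)$. Under the hypothesis of Lemma 1, unrolling one chunk gives $\|v_{(j+1)\ell}\|\le C\rho^\ell\|v_{j\ell}\|+E$. The lemma follows.

For Theorem 1, write $r_{j\ell}=\frac12v_{j\ell}+e_j$, where $\|e_j\|\le\frac12\|v_{j\ell}\|$ by (3). Set $d_{-1}=v_0$. Unrolling (2) gives
$$v_{j\ell}=\sum_{i=1}^j2^{1-i}\,\Phi(j\ell,(j-i)\ell)\,e_{j-i}+\sum_{s=-1}^{j\ell-1}\kappa_{j,s}\,\Phi(j\ell,s+1)\,d_s,$$
where each $\kappa_{j,s}\in(0,1]$ is a power of $\frac12$. Hence
$$\|v_{j\ell}\|\le E+S_j,\qquad S_j=C\sum_{i=1}^j(\rho^\ell/2)^i\|v_{(j-i)\ell}\|.$$
We have $S_0=0$ and
$$S_{j+1}=\tfrac12\rho^\ell\big(S_j+C\|v_{j\ell}\|\big)\le\gamma_*(E+S_j).$$
Therefore $E+S_j\le E\sum_{i\le j}\gamma_*^i\le EG$. By (3), $\|r_{j\ell}\|\le\|v_{j\ell}\|\le EG$. Inside a chunk, $\|r_t\|\le CEG+E\le2CEG$. ∎

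### Proof of Theorem 2

Suppose a sequence satisfies $\|y_{s+1}-f_s(y_s,\pi_s(y_s))\|\le\eta$ for $s<t$. Compare the expert trajectories started from consecutive points $y_s$ and use (A2). The differences telescope to
$$\|y_t-x^*_t\|\le L\|y_0-x^*_0\|+\frac{L\eta}{1-\theta}.\tag{6}$$

Define
$$\bar d=10^3L^3\Gamma^2Wh^2,\qquad\bar u=\frac{3LC^2G\bar d}{1-\rho}.$$
Then $3L\Gamma\bar u\le KGWh^2\le h$. We prove by induction on $t$ that
$$\|u_t-\pi_t(x_t)\|\le\bar u,\qquad\|z_t-z^*_t\|\le3L\Gamma\bar u.\tag{7}$$
Assume (7) at all times before $t$. By (6) with $\eta=L\bar u$, we have $\|x_s-x^*_s\|\le\Gamma\bar u\le h$ for all $s\le t$.

*Step 1: the active sets are nested and local.* Each $D_s$ is a pseudometric. Its definition and (5) give
$$D_s(i,j)\le L\|x^i_s-x^j_s\|,\qquad D_{s+1}\le\theta D_s.$$
Fix $i^\circ$ in the support of $w^\circ$. By (4) and (6), for all $s$,
$$\|x^{i^\circ}_s-x^*_s\|\le Lh+2\Gamma h^2\le2Lh.$$
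At a replanning time $s\le t$, both $x_s^{i^\circ}$ and the nearest library state $x^{a_s}_s$ are thus within $3Lh$ of $x_s$. Hence $D_s(a_s,i^\circ)\le6L^2h$.

If $i\in I_s$ and $s+\ell\le t$, then
$$D_{s+\ell}(i,a_{s+\ell})\le\theta(12\Gamma+6L^2)h+6L^2h\le12\Gamma h.$$
So $I_s\subseteq I_{s+\ell}$. The support of $w^\circ$ lies in $I_0$, because $D_0(i,a_0)\le2Lh$ on it.

For $i\in I_s$ and $s'\ge s$, we also get
$$\|x^i_{s'}-x^*_{s'}\|\le D_s(i,i^\circ)+2Lh\le20\Gamma h.$$
With (4) and the Lipschitz bound on the expert, this gives
$$\|z^i_{s'}-z^*_{s'}\|\le41L\Gamma h.\tag{8}$$

*Step 2: the residual obeys the loop (2).* Let $w_s$ be the weights in use at time $s$, and let $w_{-1}=w^\circ$. Put
$$v_s=x_s-x_s[w_{s-1}],\qquad r_s=x_s-x_s[w_s].$$
Then $\|v_0\|\le h^2\le\bar d$. At a replanning time, $x_s[w_s]$ is the projection of $x_s$ onto a compact convex set. By Step 1 this set contains $x_s[w_{s-1}]$, so (3) holds.

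Let $A_s=\partial_xf_s(z^*_s)$. Products of these matrices are derivatives of open loop flows, so (A1) gives the required bound on $\Phi$. Let $\mathcal R_s$ be the first order Taylor remainder of $f_s$ at $z^*_s$. It satisfies $\|\mathcal R_s(z)\|\le\frac L2\|z-z^*_s\|^2$.

The weights sum to one and $u_s=u_s[w_s]$, so the constant and action terms cancel:
$$v_{s+1}=A_sr_s+\mathcal R_s(z_s)-\sum_iw_{s,i}\mathcal R_s(z^i_s)+\sum_iw_{s,i}\big(f_s(z^i_s)-x^i_{s+1}\big).$$
For $s<t$, by (4), (7) and (8), the last three terms have total norm at most
$$\tfrac L2h^2+W\tfrac L2(41L\Gamma h)^2+Wh^2\le\bar d.$$
Theorem 1 now gives $\|r_t\|\le2C^2G\bar d/(1-\rho)$.

*Step 3: the bounds propagate.* Expand $\pi_t$ at $x^*_t$ in the same way. This uses only $\|x_t-x^*_t\|\le h$, (4) and (8), and gives
$$\|u_t-\pi_t(x_t)\|\le L\|r_t\|+\bar d\le\bar u.$$
Finally, $\|z_t-z^*_t\|\le\Gamma\bar u+(\bar u+L\Gamma\bar u)\le3L\Gamma\bar u$. This proves (7) at time $t$. ∎

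### Proof of Corollary 1

Since $h\le1$, the support of $x_0$ can be split into at most $(6/h)^k$ cells of diameter at most $h$. Consider the $n$ training initial states together with the test state.

In each cell, the vectors $(1,x)$ formed from these points span a space of dimension at most $k+1$. Choose a basis among them of maximal volume. By Cramer's rule, every other such vector is a combination of this basis with coefficients in $[-1,1]$. The first coordinate shows that the coefficients sum to one.

So at most $(k+1)(6/h)^k$ of the $n+1$ points are not covered by the others. By exchangeability, the test state is uncovered with probability at most
$$\frac{(k+1)(6/h)^k}{n+1}\le(k+1)2^{-k}\delta\le\delta.$$
Apply Theorem 2. ∎

### A guessing game

Theorem 3 rests on the following game. Its parameters are $\lambda\in(0,1)$, $\eta\in(0,\ln2]$, an integer $M\ge\max\{12k,\,2\sqrt k/(1-\lambda)\}$, and scales $\sigma_j=\sigma_1M^{j-1}$.

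A hidden point $\xi$ is uniform on a cube in $\mathbb R^k$ of side $\Delta\ge\sigma_1M^{T+2}$. An initial radius $N_1\ge\sigma_1$ may depend on $\xi$. Round $j$ runs as follows, conditionally on $\xi$ and the past.

1. Draw $\zeta_j$ uniformly from $B_{N_j}$. Independently draw $\ln c_j$ uniformly from $[-\eta,0]$.
2. Reveal $\alpha_j=\xi+\zeta_j$ and $\varrho_j=c_j\|\zeta_j\|$.
3. The player guesses $\hat\xi_j(\alpha_j,\varrho_j,m)$. The map $\hat\xi_j$ is fixed and measurable. The value $m\in\{0,1\}^b$ may depend on everything so far.
4. Set $N_{j+1}=(M/\lambda)\|\hat\xi_j-\xi\|$.

**Lemma 2.** *Put $\lambda'=(1+\lambda)/2$ and $\kappa=6\cdot2^b\lambda'^k/\eta$. If $2^{-k}+16\kappa\le q\le\frac12$, then*
$$\Pr\Big[\max_{j\le T}\varrho_j\ge\sigma_T/4\Big]\ge(1-q)^T.$$

*Proof.* Let $J$ be the least integer with $\Delta M^{1-J}\le\sigma_1/M$. Then $J\ge T+4$. For $1\le j\le J$, let $\mathcal F_j$ be the partition of the cube into cubes of side $\Delta M^{j-J}$. This side lies in $(\sigma_j/M^2,\sigma_j/M]$.

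The partitions are nested and become coarser as $j$ grows. The cell $[\xi]_j$ of $\mathcal F_j$ containing $\xi$ has diameter at most $(\lambda'-\lambda)\sigma_j$.

*One round.* Say that round $j$ *fails* if either

- $\varrho_j<\sigma_j/4$, or
- $\sigma_j/4\le\varrho_j<\sigma_T/4$ and $\|\hat\xi_j-\xi\|<\lambda\sigma_j$.

A round that does not fail either reaches the target $\sigma_T/4$ or gives $N_{j+1}\ge\sigma_{j+1}$. If round $T$ does not fail, it reaches the target.

Condition on $\xi$ and on a past with $N_j\ge\sigma_j$. The first kind of failure requires $\|\zeta_j\|<\sigma_j/2$, so it has probability at most $2^{-k}$. We have $\varrho_j\le\|\zeta_j\|\le\min\{2\varrho_j,N_j\}$. Hence $(\alpha_j,\varrho_j)$ has density at most
$$\frac{\mathbf 1\{\|\alpha-\xi\|\le2\varrho\}}{\eta\,\varrho\,\mathrm{vol}(B_{\max(\varrho,\sigma_j)})}.$$

For $0\le i<T-j$, define intervals $\mathcal I_{j,0}=[\sigma_j/4,\sigma_{j+1})$ and $\mathcal I_{j,i}=[\sigma_{j+i},\sigma_{j+i+1})$ for $i\ge1$. Set
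$$p_{j,i}(\xi)=\sum_m\int_{\mathcal I_{j,i}}\int_{\mathbb R^k}\frac{\mathbf 1\{\mathrm{dist}(\alpha,[\xi]_j)\le2\varrho\}\ \mathbf 1\{\mathrm{dist}(\hat\xi_j(\alpha,\varrho,m),[\xi]_j)<\lambda\sigma_j\}}{\eta\,\varrho\,\mathrm{vol}(B_{\max(\varrho,\sigma_j)})}\,d\alpha\,d\varrho.$$
The conditional failure probability is at most $p_j(\xi)=2^{-k}+\sum_ip_{j,i}(\xi)$. This function is $\mathcal F_j$-measurable and does not depend on the past.

Put $P_j=\prod_{t=j}^T(1-p_t)_+$, with $P_j=1$ for $j>T$. Conditioning round by round shows that, given $\xi$, the target is reached with probability at least $P_1(\xi)$.

*Local averages.* Integrate $p_{j,i}$ over a cell $Q$ of $\mathcal F_{j+i+4}$. The side of $Q$ exceeds $M\varrho$ for every $\varrho\in\mathcal I_{j,i}$. So the first indicator confines $\alpha$ to a set of volume at most $(1+4/M)^k\mathrm{vol}(Q)\le2\,\mathrm{vol}(Q)$. For fixed $(\alpha,\varrho,m)$, the second indicator confines $\xi$ to a ball of radius $\lambda'\sigma_j$. Therefore
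$$\mathbb E[p_{j,i}\mid\mathcal F_{j+i+4}]\le\frac{2^{b+1}\lambda'^k}{\eta}\int_{\mathcal I_{j,i}}\Big(\frac{\sigma_j}{\max(\varrho,\sigma_j)}\Big)^k\frac{d\varrho}\varrho\le\kappa4^{-i}.$$
For the last inequality, the integral is at most $\ln4+1/k\le3$ when $i=0$, and at most $M^{-ik}$ otherwise.

*Combining the scales.* As in [14], we show by downward induction that $\mathbb EP_j\ge(1-q)\mathbb EP_{j+1}$. We have $P_{j+1}\le P_{j+i+4}$, and the latter is $\mathcal F_{j+i+4}$-measurable. Thus
$$\mathbb EP_j\ge(1-2^{-k})\,\mathbb EP_{j+1}-\sum_i\kappa4^{-i}\,\mathbb EP_{j+i+4}.$$
The induction hypothesis and $q\le\frac12$ give $\mathbb EP_{j+i+4}\le2^{i+3}\mathbb EP_{j+1}$. So $\mathbb EP_j\ge(1-2^{-k}-16\kappa)\mathbb EP_{j+1}$, as required. Hence $\mathbb EP_1\ge(1-q)^T$. ∎

### Proof of Theorem 3

Draw the instance of Appendix B at random, and use its notation. It is enough to prove the probability bound on average over this draw. The demonstrations have $y\equiv0$. They reveal nothing about the matrices $R_j,S_j$, or about the sign of $g$ on a cell containing no training initial state.

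*Reduction to the game.* Let $x_0=(\xi,0)$ and $t_j=(j-1)\ell+1$. By induction, the learner's state has the form
$$x_{t_j}=(a_j,y_j)=(\nu^j\xi+\beta v_j,\ R_jv_j),$$
where
$$v_1=\tfrac12S_1\big(u_0-g(\xi)e_1\big),\qquad v_{j+1}=\gamma_0S_{j+1}\big(v_j-\beta a_j+\rho_0^{1-\ell}u_{j\ell}\big).$$
Define
$$\zeta_j=\beta\nu^{-j}v_j,\qquad\hat\xi_j=\nu^{-j}\big((1-\beta^2)a_j+\beta\rho_0^{1-\ell}u_{j\ell}\big).$$
Since $\gamma_0/\nu=M/\lambda$, the recursion becomes
$$\zeta_{j+1}=(M/\lambda)\,S_{j+1}(\hat\xi_j-\xi).$$
So $\zeta_{j+1}$ is conditionally uniform on the ball prescribed by the game. Moreover, $\nu^{-j}a_j=\alpha_j$ and $\beta\nu^{-j}\|y_j\|=\varrho_j$.

The rotation $O_j$ affects this recursion only through the direction of the observation $y_j$. That direction is uniform and independent of the past, $v_j$ and $c_j$. We may therefore draw all these directions in advance.

Condition on these directions, on the data and on the learner's seed. The $\ell$ states visible at time $j\ell$ are fixed multiples of $x_{t_j}$. Thus $\hat\xi_j$ is a fixed function of $\alpha_j$, $\varrho_j$ and the memory bits.

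*The initial error.* At least half of the cells contain no training initial state. With probability at least $\frac14$, the point $\xi$ lies in the core of such a cell. Condition on which core it is. Then $\xi$ is uniform on a cube of side $\Delta\ge h/2$, and $g(\xi)=\pm\varepsilon$ with an independent fair sign.

For each $\xi$, select a sign for which $\|u_0-g(\xi)e_1\|\ge\varepsilon$. The true sign equals the selected one with probability $\frac12$, independently of $\xi$. On that event,
$$N_1\ge\sigma_1:=\frac{\beta\varepsilon}{2\nu}.$$
Since $\varepsilon\le h^2$ and $h\le M^{-T-3}$, we have $\Delta/\sigma_1\ge1/(hM)\ge M^{T+2}$.

*Conclusion.* For large $c_1$, the assumption on $k$ gives $2^{-k}+16\kappa\le q$. By Lemma 2, with total probability at least $(1-q)^T/8$, some $j\le T$ satisfies
$$\|y_j\|=\frac{\nu^j\varrho_j}\beta\ge\frac{\nu^T\sigma_T}{4\beta}=\frac{\gamma^{T-1}\varepsilon}8.$$
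The right side is at most one, and the expert has $y=0$. So this is a lower bound on $\mathrm{Err}$. The estimate (9) completes the proof. The time invariant version in Appendix B has the same error. ∎

### Proof of Corollary 2

If $\gamma_*<1$, then $G\le1/(1-\gamma_*)$. Corollary 1 gives $\mathrm{Err}\le(KGWh)^2$ with probability at least $1-\delta$ when $KGWh\le1$. Otherwise this inequality is trivial. This proves (1).

If $\gamma_*>1$, fix $\gamma<\gamma_*$ and $q$ with $\gamma(1-q)>1$. Fix any $k\ge2$ allowed by Theorem 3, and put $\delta=(1-q)^T/16$. The error level in (1) is then at most $16K'(1-q)^{-T}n^{-2/k}$. For large $T$, Theorem 3 shows that this level is exceeded with probability at least $2\delta$. ∎

## Appendix B: the hard instance

### Time varying model

*Parameters.* Choose $\eta\in(0,\ln2]$ so small that $C_0=e^{-\eta}C$ and $\rho_0=e^{-\eta}\rho$ satisfy
$$\gamma_0:=(C_0+1)\rho_0^\ell/2>\gamma.$$
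Then $C_0>1$. Let $M$ be a sufficiently large integer multiple of $k$, with the multiple depending only on $(C,\rho,\ell,\gamma)$. Take $c_1\ge M/k$. Set
$$\beta^2=\frac{C_0-1}{C_0+1},\qquad\lambda=\frac\gamma{\gamma_0},\qquad\nu=\frac\gamma M,\qquad\mu=\nu\rho_0^{1-\ell}.$$
Then $(1+\beta^2)/(1-\beta^2)=C_0$ and $\rho_0^\ell/(1-\beta^2)=\gamma_0$. Constants in $O(\cdot)$ depend only on $(C,\rho,\ell,\gamma)$.

*The regression problem.* The state is $x=(a,y)\in\mathbb R^k\times\mathbb R^k$, and $u\in\mathbb R^k$. The initial state is $(\xi,0)$, with $\xi$ uniform on $[0,k^{-1/2}]^k$. Split this cube into $\lceil(2n)^{1/k}\rceil^k$ equal cells of side $h$. Then $h\le n^{-1/k}\le M^{-T-3}$.

The *core* of a cell is the concentric cube of side $(1-\frac1{2k})h$. It holds at least half of the cell's volume. On each cell take a smooth product bump that equals one on the core and vanishes near the boundary. Its first and second partial derivatives can be bounded by $O(k/h)$ and $O(k^2/h^2)$.

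Let $g$ be $\varepsilon$ times the sum of these bumps with independent fair signs. For a small absolute constant $c_0$, the choice
$$\varepsilon=c_0h^2k^{-3}\ge\tfrac{c_0}{16}\,k^{-4}n^{-2/k}\tag{9}$$
gives $\|Dg\|\le h$ and $\|D^2g\|\le1$.

*The hidden matrices.* For $j\ge1$, let $R_j=c_jO_j$ and $S_j=s_jO'_j$. Here $O_j,O'_j$ are Haar orthogonal matrices, $\ln c_j$ is uniform on $[-\eta,0]$, and $s_j^k$ is uniform on $[0,1]$. All are independent. (The random gains $c_j$ are unrelated to the constants $c_0,c_1$ above.) For a fixed vector $e$, the point $S_je$ is uniform on $B_{\|e\|}$. Define
$$U_j(a,y)=R_j^{-1}y-\beta a,\qquad V_jv=(\beta v,R_jv).$$
Then $U_jV_j=(1-\beta^2)I$ and $\|V_i\|\|U_j\|\le e^\eta(1+\beta^2)$.

*The plant and the expert.* Let $e_1$ be the first basis vector. At $t=0$,
$$\pi_0(x)=g(a)e_1,\qquad f_0(x,u)=(\nu a,0)+\tfrac12V_1S_1\big(u-\pi_0(x)\big).$$
At $t=j\ell$ with $j\ge1$,
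$$\pi_t(x)=-U_jx,\qquad f_t(x,u)=\big(\mu(a-\beta R_j^{-1}y),0\big)+\frac{\rho_0}{1-\beta^2}V_{j+1}S_{j+1}(u+U_jx).$$
At all other times, $\pi_t=0$ and $f_t(x,u)=\rho_0x$.

*Checking the assumptions.* In these three cases, $\partial_xf_t$ is within $O(1/M)$ of
$$\bar A_t=0,\qquad\bar A_t=\frac{\rho_0}{1-\beta^2}V_{j+1}S_{j+1}U_j,\qquad\bar A_t=\rho_0I,$$
respectively. In a product of $p$ consecutive matrices $\bar A_t$, each inner factor $U_jV_j$ cancels a denominator. The product therefore has norm at most $e^\eta C_0\rho_0^p=C\rho_0^p$.

Now perturb each factor by at most $\epsilon$ and expand. The resulting norm is at most
$$\sum_{i=0}^p\binom piC^{i+1}\epsilon^i\rho_0^{p-i}=C(\rho_0+C\epsilon)^p.\tag{10}$$
With $\epsilon=O(1/M)$ and $M$ large, this proves (A1).

Every step of the expert's closed loop is linear, with norm at most $\max\{\nu,3\mu,\rho_0\}\le\rho$. This proves (A2). The input gain is at most $C$, the expert is $3$-Lipschitz, and all second derivatives have norm at most one. This proves (A3).

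### Time invariant model

Add a clock $\tau$ with $\tau_{t+1}=\rho_0\tau_t$ and a large deterministic initial value $\Theta$. Let $\psi$ be a smooth function with values in $[0,1]$, supported in $(\rho_0^{1/2},\rho_0^{-1/2})$, with $\psi(1)=1$. The functions $\psi_t(\tau)=\psi(\tau/(\Theta\rho_0^t))$ have disjoint supports.

Let $\chi(z)\in[0,1]$ be smooth, compactly supported and equal to one for $\|z\|\le4$, with
$$\|z\|\,\|D\chi(z)\|+\|z\|^2\|D^2\chi(z)\|\le1/M.$$
A slowly varying function of $\log\|z\|$ has these properties. Define
$$f(\tau,x,u)=\Big(\rho_0\tau,\ \chi(x,u)\sum_{t\le H}\psi_t(\tau)f_t(x,u)\Big),\qquad\pi(\tau,x)=\chi(x,0)\sum_{t\le H}\psi_t(\tau)\pi_t(x).$$

The maps $f_t$ and $\pi_t$ vanish at zero and are $O(1)$-Lipschitz. So derivatives falling on $\chi$ contribute $O(1/M)$ to the first and second derivatives of $f$ and $\pi$. The same holds for derivatives falling on $\psi_t$ once $\Theta$ is large, because $\chi$ has compact support.

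Hence the open and closed loop state Jacobians are both within $O(1/M)$ of $\mathrm{diag}(\rho_0,\vartheta\bar A_t)$ for some $\vartheta\in[0,1]$. Here $t$ is the index with $\psi_t(\tau)\ne0$, and $\vartheta=0$ if there is none. Along any trajectory, this index increases by one between consecutive steps at which it exists. So (10) gives (A1) and (A2), and (A3) holds with $L=4C$.

The clock is a known function of time and gives the learner no information. Until the error first exceeds one, we have $\|z_t\|\le4$, and the two models agree. Therefore $\mathrm{Err}$ is the same in both. ∎
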